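\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathtt{val}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Private Repetition over the Sample:\\ Tight Sample-Computation trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
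Private repetition theorems reduce the chance that a differentially private algorithm fails because of its own coins. A learning algorithm can also fail because its sample is unlucky, and these theorems do not address such failures. The standard remedy, which is optimal for general algorithms, raises the success probability from $\beta$ to $1-\gamma$ by using $\ln(1/\gamma)/\beta$ times as much data. We show that for private algorithms a constant factor suffices. With six times the data, any $\eps$-DP algorithm ($\eps\le1$) that reports a score can be boosted in this way, on every distribution, with no increase in $\eps$ and with $O(1/(\beta^2\gamma))$ oracle calls. If the target score is known, it can be reached with probability one using $4/\beta^2$ calls in expectation. For every sample overhead larger than one and every $\eps$, we determine the exact exponent of the number of calls. It follows that, under pure privacy and up to constants in accuracy and sample size, the cost of any high-confidence estimation problem is its cost at constant confidence plus the cost of a binary test. The upper bounds extend to approximate privacy when $\delta$ is polynomially small in $\beta\gamma$. They rest on a reverse hypercontractive inequality for subsampled private mechanisms.
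\end{abstract}

\section{Introduction}

A learning algorithm has two sources of randomness: its coins and its sample. Suppose that a differentially private mechanism $\M$ receives $n$ independent draws from an unknown distribution $P$, and returns a model together with a score. Suppose also that the score reaches a target $m$ with probability at least $\beta$, taken over both sources. We would like to raise this probability to $1-\gamma$.

Private repetition theorems~\cite{GLMRT,LT,PS,CLNSS} take care of the coins. They rerun $\M$ on a fixed dataset and release one of the runs, at a constant factor in the privacy parameter. Talwar~\cite{Talwar} showed that doing so requires a number of runs polynomial in $1/\gamma$, and asked whether natural restrictions on the input allow for better theorems. In all of these results the benchmark is the performance of $\M$ on the dataset at hand. That benchmark may itself be poor. For a simple example, let the score be the sum of $n$ fair bits plus Laplace noise of scale $1/\eps$. The score exceeds $n/2$ half the time, but on a constant fraction of samples it takes $e^{\Omega(\eps\sqrt n)}$ reruns to see this happen.

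The usual way to deal with an unlucky sample is to draw another one. We run $\M$ on $\ln(1/\gamma)/\beta$ disjoint samples and keep the best result~\cite{HKLW}. This is also how the confidence of private learners is commonly boosted~\cite{FX,WLF,Afzali}. For general algorithms the overhead cannot be improved (Proposition~\ref{prop:necessity}). Thus even the private algorithms for which repetition is cheap appear to need a large factor more data before they become reliable.

In this work we show that they do not. Privacy of the base algorithm makes it possible to replace the fresh samples by overlapping random subsets of a single, slightly larger sample.

\begin{theorem*}[Informal version of Corollary~\ref{cor:six} and Theorem~\ref{thm:known}]
Let $\eps\le1$. There is an oracle algorithm $\A$ on $6n$ samples such that, for every $\eps$-DP mechanism $\M$ on $n$ samples:
\begin{description}
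\item[Privacy:] $\A^\M$ is $\eps$-DP.
\item[Utility:] For every $P$ and $m$, if $\M$ scores at least $m$ with probability at least $\beta$ on a sample from $P^n$, then $\A^\M$ scores at least $m$ with probability at least $1-\gamma$ on a sample from $P^{6n}$.
\item[Runtime:] $\A$ makes $O(1/(\beta^2\gamma))$ calls to $\M$.
\end{description}
If $m$ is known, there is an $\eps$-DP variant that, under the same assumption on $\M$, reaches $m$ with probability one and makes at most $4/\beta^2$ calls in expectation over the sample and the coins.
\end{theorem*}

For $\beta=\frac12$ and a known target, the overheads in samples, privacy and expected time are $6$, $1$ and $16$, and none depends on $\gamma$. This is one positive answer to the question of~\cite{Talwar}, whose lower bound concerns the running time on the worst input.

The factor six can be replaced by any factor larger than one, at a price in computation. We determine this price exactly in the exponent. We do so for the more general metaselection problem, in which there are $K$ mechanisms (say, one for each hyperparameter setting) and only one is promised to succeed with probability $\beta$.

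\begin{theorem*}[Informal version of Corollary~\ref{cor:exponent} and Theorem~\ref{thm:lower}]
Fix $\eps>0$ and $\theta\in(0,1)$, and let $\eps'=\ln(1+\theta(e^\eps-1))$. Put
\[
\Lambda=\inf\Big\{\frac1p\ln\frac1\beta+\frac1q\ln\frac1\gamma\ :\ p,q>0,\quad \theta\,\frac{e^{p\eps}-1}{p}\le\frac{1-e^{-q\eps'}}{q}\Big\}.
\]
With $N=n/\theta$ samples and $n$ large, the optimal number of calls to the $\eps$-DP mechanisms is $Ke^{(1\pm o(1))\Lambda}$ as $\beta\gamma\to0$. The upper bound is attained by a private algorithm, which is $3\eps$-DP for $\eps\le1$. The lower bound holds even for non-private algorithms that may call the mechanisms on arbitrary inputs.
\end{theorem*}

As $\eps\to0$ the exponent takes the simple form
\begin{equation}\label{eq:limit}
\Lambda\ \longrightarrow\ \frac{1}{1-\theta}\Big(\sqrt{\ln(1/\beta)}+\sqrt{\theta\ln(1/\gamma)}\Big)^2 .
\end{equation}
For constant $\beta$ this means about $\gamma^{-n/(N-n)}$ calls; see Figure~\ref{fig:results}. There is also a sharp threshold for known targets. The expected number of calls can be bounded independently of $n$ when $\theta$ is below $\frac1\eps-\frac1{e^\eps-1}=\frac12-O(\eps)$, and it cannot when $\theta$ is above this value.

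\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.4,yscale=0.85]
\fill[red!12] (1,0) -- (1,4) -- plot[domain=1.25:6,samples=80] (\x,{1/(\x-1)}) -- (6,0) -- cycle;
\draw[blue,thick] plot[domain=1.25:6,samples=80] (\x,{1/(\x-1)});
\draw[->] (1,0) -- (6.3,0);
\draw[->] (1,0) -- (1,4.3);
\foreach \i in {1,...,6} \node[below] at (\i,0) {\small $\i$};
\foreach \i in {1,2,3} \node[left] at (1,\i) {\small $\i$};
\node[below] at (3.6,-0.55) {Sample overhead $N/n$};
\node[rotate=90] at (0.35,2.1) {$\ln T/\ln(1/\gamma)$};
\node at (1.75,0.35) {\small excluded};
\node at (3.8,2) {\small achieved by private selection on subsamples};
\end{tikzpicture}
\caption{The optimal number of calls $T$, for $K=1$, constant $\beta$ and small $\eps$. Rerunning on a fixed dataset corresponds to overhead $1$, where no polynomial bound is possible. Using disjoint samples corresponds to overhead $\Theta(\ln(1/\gamma))$.}
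\label{fig:results}
\end{figure}

These results say something about private sample complexity in general, including for problems that come with no score.

\begin{theorem*}[Informal version of Theorem~\ref{thm:estimation}]
Consider $\eps$-DP estimation of a parameter in any metric space, over any family of distributions. The number of samples needed for accuracy $5\alpha$ with probability $1-\gamma$ is at most a constant times the sum of two quantities: the number needed for accuracy $\alpha$ with probability $\beta$, and the number needed to test between two well-separated balls of radius $\alpha$ with error $\beta\gamma$.
\end{theorem*}

For $\beta=\frac12$, both terms are also necessary for accuracy $\alpha$, up to constants. For instance, if a class of distributions can be privately learned to total variation distance $\alpha$ from $n$ samples with probability $\frac12$, then it can be privately learned to distance $5\alpha$ with probability $1-\gamma$ from
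\[
O\Big(n+\frac{\ln(1/\gamma)}{\alpha^2}+\frac{\ln(1/\gamma)}{\alpha\eps}\Big)
\]
samples. For small $\beta$ the theorem is a strong converse: with a small constant fraction of the required data, a private learner succeeds only with exponentially small probability. The theorem is false without privacy.

Our upper bounds also cover $(\eps,\delta)$-DP mechanisms. As in earlier repetition theorems, $\delta$ is multiplied by the number of calls, so it should be polynomially small in $\beta\gamma$. We show that a constant sample overhead is impossible unless $\delta\le\gamma^{\Omega(1)}$.

\subparagraph*{Techniques:} The algorithms combine subsampling with known selection rules~\cite{LT,CLNSS}, and their privacy follows from known arguments. The new part is the utility analysis. Let $F(d)$ be the probability that $\M$ succeeds on a random $n$-subset of the dataset $d$. Group privacy and bounded differences only confine $\ln F$ to a window of width about $\eps\sqrt n$. We prove that the negative moments of $F$ are bounded independently of $n$ and $P$. For example, $\E[1/F]\le4/\beta^2$ when $N=6n$.

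This is a reverse hypercontractive inequality in the sense of Borell~\cite{Borell}, and we use the standard tensorization argument for such inequalities. Mossel, Oleszkiewicz and Sen~\cite{MOS} proved one that is uniform in $P$ for the operator that \emph{resamples} coordinates. Resampling requires fresh data, whereas an algorithm can only \emph{erase} coordinates. Nair and Wang~\cite{NW} treated erasures of uniform bits. For erasures no inequality holds uniformly in $P$, because success may depend on a rare record that the dataset does not contain. Privacy limits the value of each such record to a factor $e^\eps$, and we show that this restores the inequality. Restrictions of a similar kind appear in modified logarithmic Sobolev inequalities~\cite{BL}. Rare records remain the extremal case, and they give the matching lower bound.

\subparagraph*{Other Related Work:} Private repetition began with Gupta et al.~\cite{GLMRT}. Liu and Talwar~\cite{LT} introduced random stopping, which was developed further in~\cite{PS,CLNSS}. Chaturvedi, Henzinger and Upadhyay~\cite{CHU} give near-optimal bounds for the related testing problem. The guarantees in these works are in terms of the behavior of the mechanism on the given data.

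Two earlier ideas do address the sample in special cases. If $\M$ works for \emph{every} distribution, it can be run on draws from the empirical distribution, which turns the sample into coins~\cite{BNSV}. This does not apply to an algorithm that works only for Gaussians, or only for the distribution at hand. Under pure privacy one can also run $\M$ on a fixed dummy dataset, where it succeeds with probability at least $\beta e^{-\eps n}$~\cite{BNS}. Selecting among the resulting candidates, as in~\cite{BKSW}, uses exponential time and about $\eps n/\alpha^2+n/\alpha$ validation samples. Georgiev and Hopkins~\cite{GH} showed that private algorithms with very high confidence are robust, which is one reason to want an additive dependence on $\ln(1/\gamma)$. Building estimators from tests between balls goes back to Le Cam~\cite{LeCam} and Birg\'e~\cite{Birge}, and reverse hypercontractivity was used for strong converses in information theory by Liu, van Handel and Verd\'u~\cite{LHV}.

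\subparagraph*{Scores vs.\ true quality:} Searching over subsets might seem to produce high scores only by overfitting. However, each run in our algorithms sees an input distributed exactly as $P^n$. A score that is misleading with probability $\xi$ in one run is therefore misleading in any of $T$ runs with probability at most $T\xi$. With a held-out validation set, the required number of samples grows only as $\ln T$. Section~\ref{sec:consequences} gives the details.

\section{Preliminaries}

Two datasets in $\D^n$ are \emph{neighbors} if they agree in all but one position. All functions, sets and families of mechanisms are assumed measurable.

\begin{definition}[\cite{DMNS}]
A mechanism $\M$ on $\D^n$ is $(\eps,\delta)$-DP if $\Pr[\M(d)\in E]\le e^\eps\Pr[\M(d')\in E]+\delta$ for all neighbors $d,d'$ and all sets $E$ of outputs. When $\delta=0$ we call it $\eps$-DP.
\end{definition}

We use parallel composition freely: running $(\eps,\delta)$-DP mechanisms on disjoint parts of a dataset, each chosen according to the earlier outputs, is $(\eps,\delta)$-DP.

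We adopt the oracle model of~\cite{Talwar}. A mechanism outputs an object and a real score, and $\val(\cdot)$ denotes the score. An oracle algorithm may call the mechanisms $\M_1,\dots,\M_K$ on any inputs in $\D^n$. It must return one of the outputs it received, or the symbol $\bot$, whose score is $-\infty$. Our model differs in that the oracle algorithm has $N>n$ records, and success probabilities include the draw of the data. Privacy is always required for all neighboring datasets, and the number of calls is not released.

Throughout, $\eps>0$ and
\[
\theta=\frac nN,\qquad \eps'=\ln\big(1-\theta+\theta e^\eps\big),\qquad \kappa=\frac{\delta}{e^\eps-1}.
\]
For a mechanism $\M$ on $\D^n$, let $\M^{\downarrow}$ be the mechanism on $\D^N$ that picks a uniformly random sequence of $n$ distinct positions and runs $\M$ on the records there.

\begin{proposition}[Amplification by subsampling~\cite{BBG}]\label{prop:amp}
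If $\M$ is $(\eps,\delta)$-DP, then $\M^\downarrow$ is $(\eps',\theta\delta)$-DP.
\end{proposition}

\begin{proposition}[{Private selection~\cite[Theorem 1]{CLNSS}}]\label{prop:select}
Let $q>0$, let $\tau\ge1$ be an integer, and let $\mathcal Q_1,\dots,\mathcal Q_K$ be $(\eps_0,\delta_0)$-DP. Draw $W\in[0,1]$ with $\Pr[W\le w]=w^q$. For each $k\in[K]$ and each of $\tau$ trials, independently with probability $W$, run $\mathcal Q_k$. Return the best output, or $\bot$ if there is none. This algorithm is $((2+q)\eps_0,K\tau\delta_0)$-DP.
\end{proposition}

Ties between scores are broken by independent uniform tags. The trade-off is described by the two functions
\[
\psi_+(p)=\theta\int_0^\eps e^{pt}\,dt=\theta\,\frac{e^{p\eps}-1}{p},\qquad
\psi_-(q)=\int_0^{\eps'}e^{-qt}\,dt=\frac{1-e^{-q\eps'}}{q}.
\]

\begin{definition}
A pair $p,q>0$ is \emph{admissible} (for $\theta$ and $\eps$) if $\psi_+(p)\le\psi_-(q)$. We write $\Lambda(\beta,\gamma)$ for the infimum of $\frac1p\ln\frac1\beta+\frac1q\ln\frac1\gamma$ over admissible pairs.
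\end{definition}

The function $\psi_+$ increases strictly from $\theta\eps$ to $\infty$, and $\psi_-$ decreases strictly from $\eps'$ to $0$. Since $\theta\eps<\eps'$ by strict concavity of the logarithm, admissible pairs exist for every $\theta<1$. The solutions of $\psi_+(p)=\psi_-(q)$ with $p,q\ge0$ form a continuous decreasing arc from a point $(0,q^*)$ to a point $(p^*,0)$, where $p^*,q^*>0$. We call this arc the \emph{frontier}.

\begin{lemma}\label{lem:calculus}
If $(p,q)$ is admissible, then $p+\theta(1+q)<1$, and
\[
g(u):=\frac{1-(1-\theta+\theta u)^{-q}}{q}-\theta\,\frac{u^p-1}{p}\ \ge\ 0\qquad\text{for all }0<u\le e^\eps .
\]
In particular, $(p,q)$ remains admissible when $\eps$ is decreased.
\end{lemma}
\begin{proof}
We have $g(1)=0$, and admissibility says that $g(e^\eps)\ge0$. Since $g'(u)=\theta[(1-\theta+\theta u)^{-1-q}-u^{p-1}]$, the sign of $g'(e^t)$ is the sign of
\[
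h(t)=(1-p)t-(1+q)\ln(1-\theta+\theta e^t).
\]
This function is strictly concave, with $h(0)=0$ and $h'(0)=1-p-\theta(1+q)$. If $h'(0)\le0$, then $h<0$ on $(0,\infty)$ and so $g(e^\eps)<0$. Hence $h'(0)>0$, which is the first claim. Concavity now gives $h<0$ on $(-\infty,0)$, so $g$ decreases on $(0,1]$ and is nonnegative there. On $(0,\infty)$, $h$ changes sign at most once, from positive to negative. The minimum of $g$ on $[1,e^\eps]$ is therefore at an endpoint.
\end{proof}

Conversely, if $p+\theta(1+q)<1$, then $h$ is positive just to the right of $0$, so $(p,q)$ is admissible for all small enough $\eps$. Minimizing $\frac1p\ln\frac1\beta+\frac1q\ln\frac1\gamma$ subject to $p+\theta q<1-\theta$ by Cauchy--Schwarz proves~\eqref{eq:limit}.

Finally, for a positive random variable $Z$ and $r\neq0$, write $\|Z\|_r=(\E Z^r)^{1/r}$. We use the reverse Minkowski inequality: if $r<0$, $G$ is positive, and $X,Y$ are independent, then
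\begin{equation}\label{eq:mink}
\big\|\E_Y G(Y,X)\big\|_{r,X}\ \ge\ \E_Y\|G(Y,X)\|_{r,X}.
\end{equation}
The second subscript names the variable being integrated.

\section{Main Upper Bound}

All of our algorithms rely on the following inequality.

\begin{theorem}\label{thm:moment}
Let $\M$ be $(\eps,\delta)$-DP on $\D^n$, let $P$ be any distribution on $\D$, and let $E$ be a set of outputs with $\Pr_{X\sim P^n}[\M(X)\in E]\ge\beta>0$. For $d\in\D^N$ let $F(d)=\Pr[\M^\downarrow(d)\in E]$. Then for every admissible $(p,q)$,
\[
\E_{X\sim P^N}\big[(F(X)+\kappa)^{-q}\big]\ \le\ (2/\beta)^{q/p}.
\]
\end{theorem}

We first prove a version in which records are erased independently. Let $X\sim P^N$, and obtain $Y$ by replacing each entry of $X$ by a blank symbol $\ast$ independently with probability $1-\theta$. For a function $f$ on $(\D\cup\{\ast\})^N$, let $Sf(x)$ be the average of $f(Y)$ over the erasures when $X=x$. In the next lemma $\theta\in(0,1)$ is fixed and $N$ is arbitrary.

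\begin{lemma}\label{lem:erasure}
Let $f$ be positive and bounded away from $0$ and $\infty$. Suppose that $f(y)\le e^\eps f(y^-)$ whenever $y^-$ is obtained from $y$ by erasing one entry. Then $\|Sf(X)\|_{-q}\ge\|f(Y)\|_p$ for every admissible $(p,q)$.
\end{lemma}
\begin{proof}
Suppose first that $N=1$. Scale $f$ so that $f(\ast)=1$. Then $Z=f(X)$ lies in $(0,e^\eps]$. Let
\[
A=\E(1-\theta+\theta Z)^{-q}=\E\,(Sf(X))^{-q},\qquad B=1-\theta+\theta\,\E Z^p=\E f(Y)^p .
\]
Lemma~\ref{lem:calculus} gives $\E g(Z)\ge0$, which is the middle inequality in
\[
-\frac{\ln A}{q}\ \ge\ \frac{1-A}{q}\ \ge\ \frac{B-1}{p}\ \ge\ \frac{\ln B}{p}.
\]
The outer two follow from $\ln t\le t-1$. This proves the case $N=1$.

For $N>1$, write $X=(X_1,X')$ and $Y=(Y_1,Y')$. Let $G(y_1,x')$ be the average of $f(y_1,Y')$ over the erasures of $x'$. For every $x'$, the function $G(\cdot,x')$ satisfies the hypothesis of the lemma, and $Sf(x_1,x')=(1-\theta)G(\ast,x')+\theta G(x_1,x')$. Hence
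\begin{align*}
\|Sf(X)\|_{-q}
&\ge\Big\|\,\|G(Y_1,X')\|_{p,Y_1}\Big\|_{-q,X'}\\
&\ge\Big\|\,\|G(Y_1,X')\|_{-q,X'}\Big\|_{p,Y_1}
\ \ge\ \Big\|\,\|f(Y_1,Y')\|_{p,Y'}\Big\|_{p,Y_1}=\|f(Y)\|_p .
\end{align*}
The first step is the case $N=1$. The second is~\eqref{eq:mink} applied to $G^p$ with $r=-q/p$. The third is the induction hypothesis for $f(y_1,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
We may assume that $\M$ begins by randomly permuting its input, since this changes neither the hypotheses nor $F$. Let $\phi(x)=\Pr[\M(x)\in E]+\kappa$, a symmetric function on $\D^n$. As $\delta+\kappa=e^\eps\kappa$, privacy gives
\begin{equation}\label{eq:ratio}
\phi(x)\le e^\eps\phi(x')\qquad\text{for all neighbors }x,x'.
\end{equation}
In particular $\phi\ge\beta e^{-\eps n}>0$ everywhere. For $y\in(\D\cup\{\ast\})^N$, let $I$ be the set of unerased positions, and define
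\[
f(y)=\begin{cases}
\text{the average of $\phi(y_J)$ over the $n$-subsets $J\subseteq I$}&\text{if }|I|\ge n,\\[2pt]
\operatorname*{ess\,inf}\limits_{z\sim P^{\,n-|I|}}\ \phi(y_I,z)&\text{if }|I|<n.
\end{cases}
\]
We check three properties of $f$.

\emph{(i) $f$ satisfies the hypothesis of Lemma~\ref{lem:erasure}.} Let $y^-$ be obtained by erasing position $i\in I$. Suppose that $|I|>n$. Take a uniform $n$-subset $J$ of $I$, and if $i\in J$, replace $i$ by a uniform element of $I\setminus J$. The result is a uniform $n$-subset of $I\setminus\{i\}$, so~\eqref{eq:ratio} gives $f(y)\le e^\eps f(y^-)$. Suppose instead that $|I|\le n$. For every $z_0\in\D$ and almost every $z\sim P^{n-|I|}$,
\[
\phi(y_{I\setminus\{i\}},z_0,z)\ge e^{-\eps}\phi(y_I,z)\ge e^{-\eps}f(y).
\]
Taking the essential infimum over $(z_0,z)$ gives the same conclusion.

\emph{(ii) $Sf(X)\le F(X)+\kappa$ almost surely.} The right side is the average of $\phi(X_J)$ over all $n$-subsets $J$ of $[N]$. Condition on $|I|$, so that $I$ is a uniform subset of that size. If $|I|\ge n$, the average of $f(Y)$ equals $F(X)+\kappa$. If $|I|<n$, then for each $n$-subset $J\supseteq I$ we have $f(Y)\le\phi(X_J)$ almost surely, because $X_{J\setminus I}\sim P^{n-|I|}$ is independent of $X_I$. Averaging over $I$ and $J$ proves the claim.

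\emph{(iii) $\E f(Y)^p\ge\beta/2$.} The size $|I|$ is binomial with integer mean $n$, so $n$ is its median~\cite{KB} and $\Pr[|I|\ge n]\ge\frac12$. Conditioned on any $I$ with $|I|\ge n$, the variable $f(Y)-\kappa$ lies in $[0,1]$ and has mean at least $\beta$. Since $p<1$, we have $f(Y)^p\ge(f(Y)-\kappa)^p\ge f(Y)-\kappa$.

Lemma~\ref{lem:erasure} now gives $\|F(X)+\kappa\|_{-q}\ge\|Sf(X)\|_{-q}\ge\|f(Y)\|_p\ge(\beta/2)^{1/p}$.
\end{proof}

\subsection{Repetition and metaselection}

\begin{theorem}\label{thm:upper}
Let $\M_1,\dots,\M_K$ be $(\eps,\delta)$-DP on $\D^n$, let $(p,q)$ be admissible, and let
\[
\tau=\big\lceil(1+q)\,(2/\beta)^{1/p}\,\gamma^{-1/q}\big\rceil .
\]
Let $\A$ run the algorithm of Proposition~\ref{prop:select} on $\M_1^\downarrow,\dots,\M_K^\downarrow$ with parameters $q$ and $\tau$. Then:
\begin{description}
\item[Privacy:] $\A$ is $((2+q)\eps',K\tau\theta\delta)$-DP. Moreover $(2+q)\eps'\le\eps'+e^\eps-1$, which is less than $3\eps$ for $\eps\le1$.
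\item[Utility:] For every $P$ and $m$ such that $\max_k\Pr_{X\sim P^n}[\val(\M_k(X))\ge m]\ge\beta$,
\[
\Pr_{X\sim P^N}[\val(\A(X))\ge m]\ \ge\ 1-\gamma e^{\tau\kappa}.
\]
\item[Runtime:] $\A$ makes at most $K\tau$ calls.
\end{description}
\end{theorem}
\begin{proof}
Privacy follows from Propositions~\ref{prop:amp} and~\ref{prop:select}. Lemma~\ref{lem:calculus} gives $1+q<1/\theta$, and $\eps'\le\theta(e^\eps-1)$, so $(1+q)\eps'\le e^\eps-1$. The bound on the number of calls holds by construction.

For utility, fix a $k$ that attains the maximum, and let $F(d)=\Pr[\val(\M_k^\downarrow(d))\ge m]$. Given $d$ and $W$, the algorithm fails with probability at most
\[
(1-WF(d))^\tau\le e^{\tau\kappa}\,e^{-\tau W(F(d)+\kappa)}.
\]
For every $t>0$ we have $\E e^{-tW}=\int_0^1qw^{q-1}e^{-tw}\,dw\le\Gamma(1+q)\,t^{-q}\le(1+q)^qt^{-q}$. Averaging over $W$ and then over the sample, Theorem~\ref{thm:moment} bounds the failure probability by
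\[
e^{\tau\kappa}\Big(\frac{1+q}{\tau}\Big)^q\,\E\big[(F(X)+\kappa)^{-q}\big]\le e^{\tau\kappa}\Big(\frac{(1+q)(2/\beta)^{1/p}}{\tau}\Big)^q\le\gamma e^{\tau\kappa}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:six}
Let $\eps\le1$ and $N=6sn$ with $s\ge1$. Then $(\frac12,s)$ is admissible. Let $\tau=\lceil4(1+s)\beta^{-2}(2/\gamma)^{1/s}\rceil$, and suppose that $\tau\delta\le\eps/2$. In the setting of Theorem~\ref{thm:upper}, there is an $(\eps,K\tau\delta)$-DP algorithm that makes at most $K\tau$ calls and fails with probability at most $\gamma$. For $N=6n$ we have $\tau=\lceil16/(\beta^2\gamma)\rceil$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:calculus} it suffices to check admissibility at $\eps=1$. There, by Bernoulli's inequality,
\[
s\,\psi_-(s)=1-\Big(1+\frac{e-1}{6s}\Big)^{-s}\ge\frac{e-1}{e+5}>0.22>\frac{\sqrt e-1}{3}=s\,\psi_+(\tfrac12).
\]
Apply Theorem~\ref{thm:upper} with $\gamma/2$. We have $e^{\tau\kappa}\le e^{1/2}<2$ and $(2+s)\eps'\le\frac{2+s}{6s}(e-1)\eps<\eps$.
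\end{proof}

For constant $\beta$ and $s=\ln(1/\gamma)$, the corollary matches the sample and computational costs of using disjoint samples, up to constants. Optimizing over admissible pairs gives the following bound for every $\theta$.

\begin{corollary}\label{cor:exponent}
Let $\delta=0$. For all $\eps,\theta$ and $\zeta>0$ there is a constant $C$ such that, for all $\beta$ and $\gamma$, Theorem~\ref{thm:upper} can be applied with $\tau\le Ce^{(1+\zeta)\Lambda(\beta,\gamma)}$.
\end{corollary}
\begin{proof}
There is a finite set of admissible pairs such that every admissible $(p,q)$ has $p\le(1+\zeta)\tilde p$ and $q\le(1+\zeta)\tilde q$ for some $(\tilde p,\tilde q)$ in the set. Indeed, it suffices to consider pairs on the frontier. One frontier point with $\tilde p>0$ and $\tilde q\ge q^*/(1+\zeta)$ handles all $p\le\tilde p$, another handles the opposite end, and the rest of the frontier is compact. On this finite set, $(1+\tilde q)2^{1/\tilde p}$ is bounded. Use the best pair in the set.
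\end{proof}

\subsection{Known targets in constant expected time}

When $m$ is known we can stop at the first success, as in the known-threshold algorithm of Liu and Talwar~\cite{LT}. For $\sigma\ge0$, the algorithm $\B_\sigma$ repeats the following step. With probability $\sigma/(1+\sigma)$ it stops and returns $\bot$. Otherwise it runs $\M^\downarrow(d)$, and returns the result if the score is at least $m$.

\begin{theorem}\label{thm:known}
Let $\M$ be $(\eps,\delta)$-DP with $\Pr_{X\sim P^n}[\val(\M(X))\ge m]\ge\beta>0$, and let $\sigma\ge\kappa$. Suppose that
\[
\theta<\theta_c(\eps):=\frac1\eps-\frac1{e^\eps-1}.
\]
Then $(p,1)$ is admissible for some $p>0$. For any such $p$, with $C_\beta=(2/\beta)^{1/p}$:
\begin{description}
\item[Privacy:] $\B_\sigma$ is $(2\eps',\theta\delta/\sigma)$-DP, where $0/0$ is read as $0$.
\item[Utility:] On $X\sim P^N$, it returns a score of at least $m$ except with probability $\sigma C_\beta$. If $E'$ is a set of outputs with $\Pr_{X\sim P^n}[\M(X)\in E']\le\xi$, then it returns an element of $E'$ with probability at most $\sqrt{\xi C_\beta}$.
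\item[Runtime:] On $X\sim P^N$, it makes at most $C_\beta$ calls in expectation. On each fixed input it makes at most $1/\sigma$ calls in expectation.
\end{description}
In particular, for $\delta=\sigma=0$, $\eps\le1$ and $N=6n$, the algorithm is $\eps$-DP, reaches $m$ with probability one, and makes at most $4/\beta^2$ calls in expectation.
\end{theorem}
\begin{proof}
Some pair $(p,1)$ is admissible exactly when $\psi_+(0)<\psi_-(1)$. This reads $\theta\eps<\frac{\theta(e^\eps-1)}{1+\theta(e^\eps-1)}$, which rearranges to $\theta<\theta_c(\eps)$.

Let $E$ be the set of outputs with score at least $m$, let $F$ be as in Theorem~\ref{thm:moment}, and let $Z(d)=\sigma+F(d)$. We saw that $F+\kappa$ is positive everywhere, so $Z(d)>0$. Summing geometric series, the algorithm makes $1/Z(d)$ calls in expectation on input $d$, and
\[
\Pr[\B_\sigma(d)\in A]=\frac{\nu_d(A)}{Z(d)},\qquad\text{where }\ \nu_d(A)=\sigma\mathbf 1[\bot\in A]+\Pr[\M^\downarrow(d)\in A\cap E].
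\]
Let $d,d'$ be neighbors. Proposition~\ref{prop:amp} gives $\nu_d(A)\le e^{\eps'}\nu_{d'}(A)+\theta\delta$. Since $\theta\delta=(e^{\eps'}-1)\kappa\le(e^{\eps'}-1)\sigma$, it also gives $Z(d')\le e^{\eps'}Z(d)$. Together with $Z(d)\ge\sigma$, these prove the privacy claim.

Theorem~\ref{thm:moment} gives $\E[1/Z(X)]\le C_\beta$. This bounds the expected number of calls, and also the probability $\E[\sigma/Z(X)]$ of returning $\bot$. Since $\nu_d(E')/Z(d)\le1$, Cauchy--Schwarz gives
\[
\E\,\frac{\nu_X(E')}{Z(X)}\le\E\sqrt{\frac{\nu_X(E')}{Z(X)}}\le\sqrt{\E[\nu_X(E')]\;\E[1/Z(X)]}\le\sqrt{\xi C_\beta}.
\]
For the last statement, take $p=\frac12$ as in Corollary~\ref{cor:six}.
\end{proof}

\section{Matching Lower Bound}

We now show that the exponent $\Lambda$ cannot be improved, even by algorithms that ignore privacy and choose the inputs to their calls adaptively.

\begin{theorem}\label{thm:lower}
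Fix $\eps>0$, a rational $\theta\in(0,1)$ and $\zeta\in(0,1)$. Let $\beta,\gamma\in(0,\frac12]$ with $\beta\gamma$ sufficiently small, and let $n=\theta N$ be sufficiently large in terms of these parameters. Let $\A$ be an oracle algorithm on $[0,1]^N$ with the following properties, for all distributions $P$ and all $\eps$-DP mechanisms $\M_1,\dots,\M_K$ on $[0,1]^n$ with scores in $\{0,1\}$:
\begin{description}
\item[Utility:] If $\max_k\Pr_{X\sim P^n}[\val(\M_k(X))=1]\ge\beta$, then $\Pr_{X\sim P^N}[\val(\A(X))=1]\ge1-\gamma$.
\item[Runtime:] On $X\sim P^N$, $\A$ makes at most $T$ calls (on any inputs) in expectation.
\end{description}
Then $T\ge Ke^{(1-\zeta)\Lambda(\beta,\gamma)}$.
\end{theorem}

The hard mechanism needs a certain number of rare records, and the algorithm cannot tell which records these are. As in~\cite{Talwar}, we also hide the index of the useful mechanism.

The instance has parameters $\lambda,t_0,t_1$. Let $H$ consist of $N^3$ independent uniform points of $[0,1]$, and let $k^*$ be uniform in $[K]$. A draw from $P$ is a uniform element of $H$ with probability $\lambda/N$, and a uniform point of $[0,1]$ otherwise. For $x\in[0,1]^n$, let $c_H(x)$ be the number of distinct points of $H$ that occur in $x$. The mechanisms output a fixed object. Mechanism $\M_{k^*}$ gives it score $1$ with probability
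\[
\pi(c_H(x)),\qquad\text{where }\ \pi(c)=\frac{1}{1+e^{\eps(t_1-c)}},
\]
and all other scores are $0$. Both $\ln\pi$ and $\ln(1-\pi)$ are $\eps$-Lipschitz, and $c_H$ has sensitivity one. Hence all the mechanisms are $\eps$-DP.

For $X\sim P^N$, let $J$ be the set of positions that were drawn from $H$. Let $U$ be the event that $|J|\le t_0$ and that these draws are distinct. This is the event that the sample is unlucky.

\begin{lemma}\label{lem:hide}
Let $\A$ be any oracle algorithm. Let $T_0$ be its expected number of calls when its input is uniform on $[0,1]^N$ and every call returns score $0$. Let $\omega=e^{\eps't_0-\eps t_1}/K$. For every $t\in\{0,1,\dots,\infty\}$, over the random instance, the sample and all coins,
\[
\Pr[\text{one of the first $t$ calls returns score }1\mid U]\ \le\ \omega\cdot\min(t,T_0).
\]
\end{lemma}
\begin{proof}
Condition on $U$ and on $|J|=j\le t_0$. Then $X$ is uniform on $[0,1]^N$, $J$ is a uniform $j$-subset of $[N]$, the points of $H$ that were not drawn are uniform, and $k^*$ is uniform. These four objects are independent.

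The \emph{null run} is the execution of $\A$ on $X$, with the same coins, in which every call returns $0$. It is determined by $X$ and the coins of $\A$. Fix these, and consider a call to $\M_k(x)$ in the null run. Almost surely $x$ contains none of the undrawn points of $H$, and the entries of $X$ that it contains occupy a fixed set $I$ of at most $n$ positions. Thus $c_H(x)=|I\cap J|$. Sampling without replacement has no larger exponential moments than sampling with replacement~\cite[Theorem 4]{Hoeffding}, so
\[
\E\,e^{\eps|I\cap J|}\le(1-\theta+\theta e^\eps)^j\le e^{\eps't_0}.
\]
Since $\pi(c)\le e^{\eps(c-t_1)}$ and $\Pr[k^*=k]=1/K$, the real oracle would answer this call with $1$ with probability at most $\omega$. The real execution agrees with the null run until the first answer of $1$. A union bound over the first $t$ calls of the null run, averaged over $X$ and the coins, completes the proof.
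\end{proof}

The next lemma chooses the parameters. It shows that each point of the frontier corresponds to a pair of Poisson large deviations.

\begin{lemma}\label{lem:params}
Fix $\eps,\theta,\zeta$. If $\beta,\gamma\le\frac12$ and $\beta\gamma$ is sufficiently small, there are $\lambda,t_0,t_1$ such that
\[
\E\,\pi(\Poi(\theta\lambda))\ge\tfrac32\beta,\qquad
\Pr[\Poi(\lambda)\le t_0]\ge\tfrac32\gamma,\qquad
\eps t_1-\eps't_0\ge(1-\zeta)\Lambda(\beta,\gamma)+\ln4 .
\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples along which $L=\ln\frac1{\beta\gamma}\to\infty$. Passing to a subsequence, assume that $\frac1L\ln\frac1\beta\to B$ and $\frac1L\ln\frac1\gamma\to G$, where $B+G=1$.

Let $R(x)=x\ln x-x+1$ be the Poisson rate function. For $(p,q)$ on the frontier, set $b=e^{p\eps}\ge1$ and $a=e^{-q\eps'}\le1$. The ratio $\theta R(b)/(\theta R(b)+R(a))$ is continuous along the frontier, and equals $0$ at one end and $1$ at the other. We may therefore choose $(p,q)$ and $\lambda_0>0$ with
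\[
\lambda_0\,\theta R(b)=B,\qquad\lambda_0R(a)=G .
\]
Direct substitution gives $\theta R(b)/p=\theta\eps b-\psi_+(p)$ and $R(a)/q=\psi_-(q)-\eps'a$. These also hold at the endpoints if $0/0$ is read as $0$. Since $\psi_+(p)=\psi_-(q)$,
\[
\Lambda_0:=\frac Bp+\frac Gq=\lambda_0(\theta\eps b-\eps'a)>0 .
\]
Every admissible $(\tilde p,\tilde q)$ satisfies $\limsup\Lambda(\beta,\gamma)/L\le B/\tilde p+G/\tilde q$. Letting $(\tilde p,\tilde q)$ tend to $(p,q)$ shows that $\limsup\Lambda(\beta,\gamma)/L\le\Lambda_0$. Here we use that $B=0$ if $p=0$, and $G=0$ if $q=0$.

For a small constant $\eta>0$, set
\[
\lambda=\lambda_0L,\qquad t_0=(a+\eta)\lambda,\qquad t_1=(b-2\eta)\theta\lambda .
\]
Then $\eps t_1-\eps't_0=L\big(\Lambda_0-\eta\lambda_0(2\theta\eps+\eps')\big)$, so the third inequality holds for small $\eta$ and large $L$.

For the second inequality, suppose first that $a=1$. Then $\Pr[\Poi(\lambda)\le t_0]\to1$, while $\frac32\gamma\le\frac34$. If $a<1$, take $\eta<1-a$. By Stirling's formula, $\Pr[\Poi(\lambda)\le t_0]\ge e^{-\lambda R(a+\eta)-o(L)}$. This eventually exceeds $\frac32\gamma$, because $\lambda_0R(a+\eta)<G$.

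For the first inequality, note that $\pi((b-\eta)\theta\lambda)\to1$, so
\[
\E\,\pi(\Poi(\theta\lambda))\ge(1-o(1))\Pr[\Poi(\theta\lambda)\ge(b-\eta)\theta\lambda].
\]
If $b=1$, the right side tends to $1$. If $b>1$ and $\eta<b-1$, it is at least $e^{-\theta\lambda R(b-\eta)-o(L)}$, and $\lambda_0\theta R(b-\eta)<B$. In both cases it eventually exceeds $\frac32\beta$. Thus all three inequalities hold far enough along the sequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the parameters from Lemma~\ref{lem:params}. As $n\to\infty$, the numbers of draws from $H$ among $n$ and among $N$ samples converge in distribution to $\Poi(\theta\lambda)$ and $\Poi(\lambda)$. These draws are distinct except with probability at most $1/N$. So for large $n$, $\M_{k^*}$ succeeds with probability at least $\beta$ for almost every $H$, and $\Pr[U]\ge\frac43\gamma$.

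The mechanism that always gives score $0$ is $\eps$-DP, so $T_0\le T$. The algorithm fails unless some call returns $1$. Lemma~\ref{lem:hide} and the utility assumption therefore give $\gamma\ge\frac43\gamma(1-\omega T)$. Hence $T\ge\frac1{4\omega}\ge Ke^{(1-\zeta)\Lambda(\beta,\gamma)}$.
\end{proof}

The runtime assumption was used only for the mechanism that always gives score $0$. This mechanism meets the target $m=0$ with certainty, so an algorithm that is not told $m$ must be slow on it even on average. Knowing the target is thus essential in Theorem~\ref{thm:known}. The same instances show that the threshold $\theta_c$ there is sharp.

\begin{corollary}\label{cor:threshold}
Fix $\eps>0$ and a rational $\theta\in(\theta_c(\eps),1)$, and let $K=1$, $m=1$ and $\beta=\frac12$. Consider any oracle algorithm that reaches the target with probability one whenever the base mechanism reaches it with probability at least $\beta$. Its expected number of calls, maximized over such $\eps$-DP instances, tends to infinity with $n$.
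\end{corollary}
\begin{proof}
Here $\psi_-(1)<\psi_+(0)=\psi_-(q^*)$, so $q^*<1$. Choose $\zeta$ with $r:=(1-\zeta)/q^*>1$. For small $\gamma$ and large $n$, take the instance above and let $t=\lfloor\gamma^{-r}\rfloor$. Since $\Lambda(\frac12,\gamma)\ge\frac1{q^*}\ln\frac1\gamma$, we have $\omega t\le\frac14$. By Lemma~\ref{lem:hide}, with probability at least $\gamma$ none of the first $t$ calls succeeds. Some instance therefore requires $\gamma t$ calls in expectation, and $\gamma t\to\infty$ as $\gamma\to0$.
\end{proof}

\section{Consequences for Sample Complexity}
\label{sec:consequences}

In this section $\eps\le1$, and we use Corollary~\ref{cor:six} with sample overhead six. It is convenient to imagine that all $K\tau$ trials are executed and that some are then discarded. The input to each trial is an i.i.d.\ sample from $P$, so we can take union bounds over trials.

\subsection{Learning and hyperparameter tuning}

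Let $\ell(o,z)\in[0,1]$ be a loss function, and let $\err_P(o)=\E_{z\sim P}\,\ell(o,z)$. The learners below do not report a score.

\begin{theorem}\label{thm:learning}
Let $\alpha,\beta,\gamma\in(0,\frac12]$ and $\tau=\lceil128/(\beta^2\gamma)\rceil$. Let $\M_1,\dots,\M_K$ be $(\eps,\delta)$-DP learners on $n$ samples, with $\tau\delta\le\eps/2$. There is an algorithm on
\[
6n+O\Big(\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\ln\frac K{\beta\gamma}\Big)
\]
samples with the following properties:
\begin{description}
\item[Privacy:] It is $(\eps,K\tau\delta)$-DP.
\item[Utility:] For every $P$ and $r$, if some $\M_k$ achieves $\err_P\le r$ with probability at least $\beta$, then the algorithm achieves $\err_P\le r+\alpha$ with probability at least $1-\gamma$.
\item[Runtime:] It makes at most $K\tau$ calls.
\end{description}
If $K=1$, $\delta=0$ and $r$ is known, the same sample, privacy and utility bounds can be achieved with at most $16/\beta^2$ expected calls on every $P$ that satisfies the assumption.
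\end{theorem}
\begin{proof}
Give each learner $v$ additional records. Let its score be minus the average loss on these records, plus Laplace noise of scale $1/(\eps v)$. The result is $(\eps,\delta)$-DP by parallel composition. Call an output $o$ \emph{misleading} if its score differs from $-\err_P(o)$ by more than $\alpha/2$. For $v=O((\alpha^{-2}+(\alpha\eps)^{-1})\ln(1/\xi))$ and $\xi\le\frac12$, Hoeffding's inequality and the Laplace tail bound show that this has probability at most $\xi$, conditioned on any $o$. So some scored learner reaches $m=-r-\alpha/2$ with probability at least $\beta/2$. An output that reaches $m$ and is not misleading has $\err_P\le r+\alpha$.

Apply Corollary~\ref{cor:six} with $\beta/2$ and $\gamma/2$, and take $\xi=\gamma/(2K\tau)$. For known $r$, apply Theorem~\ref{thm:known} with $\sigma=0$ and $C_{\beta/2}=16/\beta^2$, and take $\xi=(\beta\gamma/4)^2$.
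\end{proof}

\subsection{Estimation without a score}

An \emph{estimation problem} consists of a family of distributions and a map $\mu$ from this family to a metric space $(\mathcal Y,\rho)$. Fix $\eps$. Let $\Est_\delta(\alpha,\beta)$ be the least $n\ge1$ for which some $(\eps,\delta)$-DP algorithm on $n$ samples outputs a point within $\alpha$ of $\mu(P)$ with probability at least $\beta$, for every $P$ in the family. Let $\Test_\delta(\alpha,\xi)$ be the least $v\ge1$ such that every pair $y,z\in\mathcal Y$ with $\rho(y,z)>4\alpha$ has an $(\eps,\delta)$-DP test on $v$ samples with this guarantee: whenever $\mu(P)$ is within $\alpha$ of one of the two points, the test names that point with probability at least $1-\xi$.

\begin{theorem}\label{thm:estimation}
There is an absolute constant $C$ such that the following holds for every estimation problem. Let $0\le\delta\le\eps\le1$, $\beta\in(0,1]$, $\gamma\in(0,\frac13]$ and $\delta_0=\delta(\beta\gamma)^C$. Then
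\[
\Est_\delta(5\alpha,1-\gamma)\ \le\ C\big(\Est_{\delta_0}(\alpha,\beta)+\Test_{\delta_0}(\alpha,\beta\gamma)\big).
\]
Conversely, $\Est_\delta(\alpha,1-\gamma)\ge\max\{\Est_\delta(\alpha,\frac12),\Test_\delta(\alpha,\gamma)\}$.
\end{theorem}
\begin{proof}
For the converse, an estimator gives a test by naming whichever of $y,z$ is closer to its output.

For the upper bound we use repetition twice: first to build a score, and then to boost it. Let $\M$ be an estimator on $n=\Est_{\delta_0}(\alpha,\beta)$ samples. Set
\[
\tau_2=\Big\lceil\frac{128}{\beta^2\gamma}\Big\rceil,\qquad\gamma_1=\frac{\gamma}{2\tau_2},\qquad\tau_1=\Big\lceil\frac{64}{\beta^2\gamma_1}\Big\rceil,\qquad\xi=\frac1{2\tau_1}.
\]
Since $\beta\gamma\le\frac13$, we have $\tau_1\tau_2\le(\beta\gamma)^{-O(1)}$, and so $\tau_1\tau_2\delta_0\le\delta/2\le\eps/2$ for large $C$. A majority vote of an odd number $j$ of tests with error $\beta\gamma$, on disjoint samples, has error at most $(4\beta\gamma(1-\beta\gamma))^{j/2}\le(\beta\gamma)^{j/20}$. Thus there are $(\eps,\delta_0)$-DP tests with error $\xi$ on $v=O(\Test_{\delta_0}(\alpha,\beta\gamma))$ samples. Call a point \emph{good} if it is within $\alpha$ of $\mu(P)$, and \emph{bad} if it is farther than $5\alpha$.

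\emph{Checking a point.} For fixed $y\in\mathcal Y$, consider the following $(\eps,\delta_0)$-DP mechanism on $n+v$ records. It runs $\M$ on the first $n$ records to get a challenger $z$. Its score is $1$ if $\rho(y,z)>4\alpha$ and the test for $y,z$ on the other $v$ records names $z$. Otherwise its score is $0$. If $y$ is bad, every good $z$ has $\rho(y,z)>4\alpha$, so the score is $1$ with probability at least $\beta(1-\xi)\ge\beta/2$. If $y$ is good, the score is $1$ with probability at most $\xi$.

Boost this mechanism by Corollary~\ref{cor:six} with parameters $\beta/2$ and $\gamma_1$, and \emph{reject} $y$ if the resulting score is $1$. This checker uses $6(n+v)$ records and is $(\eps,\tau_1\delta_0)$-DP. It accepts a bad point with probability at most $\gamma_1$. It rejects a good point with probability at most $\tau_1\xi=\frac12$.

\emph{Finding a point.} Now consider the mechanism that runs $\M$ on $n$ records to get $y$, and checks $y$ on $6(n+v)$ further records. It outputs $y$, with score $1$ if the checker accepts and $0$ otherwise. This mechanism is $(\eps,\tau_1\delta_0)$-DP, and its score is $1$ with probability at least $\beta/2$. It outputs a bad point with score $1$ with probability at most $\gamma_1$.

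Boost it by Corollary~\ref{cor:six} with parameters $\beta/2$ and $\gamma/2$. The result uses $42n+36v$ records and is $(\eps,\tau_1\tau_2\delta_0)$-DP. Except with probability $\gamma/2+\tau_2\gamma_1=\gamma$, it returns a point that is not bad.
\end{proof}

For density estimation in total variation distance, two distributions at distance more than $4\alpha$ differ by more than $4\alpha$ on some set. Estimating the probability of that set to within $\alpha$ with the Laplace mechanism gives
\begin{equation}\label{eq:scheffe}
\Test_0(\alpha,\xi)=O\big((\alpha^{-2}+(\alpha\eps)^{-1})\ln(1/\xi)\big)\qquad\text{for }\alpha\le1,\ \xi\le\tfrac13 .
\end{equation}
Taking $\beta=\frac12$ yields the additive bound stated in the introduction. Taking $\gamma=\frac13$ yields the strong converse. If a class has $\Est_0(5\alpha,\frac23)=n^*$, then every $\eps$-DP learner with at most $n^*/(2C)$ samples achieves accuracy $\alpha$ with worst-case probability at most $3\exp(-\Omega(n^*\min\{\alpha^2,\alpha\eps\}))$.

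\subsection{Privacy of the base algorithm is necessary}

We end by showing that constant sample overhead fails for non-private algorithms, and for approximately private ones unless $\delta\le\gamma^{\Omega(1)}$.

\begin{proposition}\label{prop:necessity}
Let $\eps=1$, $\alpha=\frac1{10}$, $\beta,\delta\in(0,\frac12]$ and $\gamma\in(0,\frac14]$, and let $n$ be sufficiently large. For each of the following statements there is an estimation problem with $\Test_0(\alpha,\xi)=O(\ln(1/\xi))$ for $\xi\le\frac13$ that satisfies it.
\begin{enumerate}
\item A non-private estimator on $n$ samples has accuracy $\alpha$ with probability $\beta$, but accuracy $5\alpha$ with probability $1-\gamma$ requires $\Omega(n\ln(1/\gamma)/\beta)$ samples.
\item A $(1,\delta)$-DP estimator on $n$ samples has accuracy $\alpha$ with probability $\frac12$, but accuracy $5\alpha$ with probability $1-\gamma$ requires $\Omega(n\ln(1/\gamma)/\ln(1/\delta))$ samples, even without privacy.
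\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal Y\subseteq\{0,1\}^r$ be a code of relative distance at least $\frac14$, with $\rho(y,z)=1$ for $y\ne z$. By the Gilbert--Varshamov bound, $|\mathcal Y|$ can be made as large as we like. Fix $\eta\le\frac12$. A draw from $P_y$ is the codeword $y$ itself with probability $\eta$, and otherwise it is $(i,y_i)$ for a uniform $i\in[r]$. Let $\mu(P_y)=y$. Any two of these distributions are at total variation distance at least $\frac14$, so the bound on $\Test_0$ follows as in~\eqref{eq:scheffe}.

Let $y$ be uniform, let $N<\frac1{2\eta}\ln\frac1{2\gamma}$, and take $|\mathcal Y|\ge2^{N+1}$ for all such $N$. With probability $(1-\eta)^N\ge e^{-2\eta N}>2\gamma$, a sample of size $N$ does not contain the codeword. It then reveals at most $N$ bits of $y$, so any estimator finds $y$ with probability at most $2^N/|\mathcal Y|\le\frac12$. Hence confidence $1-\gamma$ requires $\Omega(\ln(1/\gamma)/\eta)$ samples.

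For the first statement take $\eta=2\beta/n$. The codeword appears among $n$ samples with probability at least $1-e^{-2\beta}\ge\beta$. For the second, use the stability-based histogram~\cite{Vadhan}. It is $(1,\delta)$-DP, it reports only records that occur in the dataset, and it reports a record that occurs $C_1\ln(1/\delta)$ times with probability at least $\frac34$, for a large enough constant $C_1$. With $\eta=2C_1\ln(1/\delta)/n$, a Chernoff bound shows that the codeword occurs this often with probability at least $\frac34$.
\end{proof}

\section{Conclusions}

Privacy makes it harder to reduce failures that come from an algorithm's coins, as shown in~\cite{Talwar}. We have shown that it makes it easier to reduce failures that come from the sample. Any constant factor more data suffices, the optimal computational cost has the explicit exponent $\Lambda$, and for known targets the expected cost is constant.

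Several questions remain. Our algorithms attain the optimal exponent with a small constant privacy overhead, and we have not determined the exact trade-off when a smaller overhead is required. We treat approximate privacy through a single pair $(\eps,\delta)$, and a version of Theorem~\ref{thm:moment} that uses the whole privacy profile could give better constants for the Gaussian mechanism. Finally, the factor $5$ in the accuracy in Theorem~\ref{thm:estimation} has not been optimized, and we do not know the best possible factor.

\end{document}
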